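\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\tool}{\textsc{ScaleSyn}}
\newcommand{\at}{\mathsf{a}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\Len}{\mathrm{Len}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\title{\tool: Guaranteeing Generalization for String Programs\\ in Subexponential Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A programming-by-example synthesizer can guarantee generalization by fitting enough random examples, but fitting them may take exponential time. This happens already for the core of FlashFill-style languages, in which a program concatenates pieces drawn from a library of $N$ string functions. We give a synthesizer for this core, \tool{}, with guarantees on both generalization and running time. Let $n$ bound the number of pieces and the output length, and suppose that the length of each piece varies by a factor of at most $\Lambda$ between inputs. Then \tool{} learns the target, under any input distribution, in time $(Nn)^d$ with $d=\sqrt\Lambda\,2^{O(\sqrt{\log n})}$. For a polynomial-size library and $\Lambda=n^{o(1)}$, this is $\exp(n^{o(1)})$. Nothing is assumed about the contents of the pieces, so their boundaries may be invisible in the output. The bound $\exp(n^{o(1)})$ also holds when the piece lengths are independent and otherwise arbitrary. It improves to quasipolynomial time when lengths fluctuate like a random walk. The synthesized program lies outside the target language, and this is necessary: under the randomized Exponential Time Hypothesis, no synthesizer that returns a concatenation runs in time $2^{o(n)}$ on these targets.
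\end{abstract}

\section{Introduction}

In programming by example (PBE), a synthesizer sees input-output examples of an unknown target program and must predict the target on new inputs. Wang, Baluta, Kolluri and Saxena~\cite{synguar} made this requirement formal in the PAC model~\cite{valiant}. Their framework, SynGuar, counts the programs that agree with the examples seen so far. From the count it derives how many more examples will certify a small error, and it finally returns a consistent program. Their first application is a FlashFill-style language~\cite{flashfill,flashmeta}, whose programs concatenate constants and substrings of the input.

Such a guarantee applies once the underlying synthesizer has finished. Enumerating programs with $k$ pieces from a library of size $N$ takes $N^k$ steps. Version-space algebras avoid the enumeration, but their worst-case size is exponential in the number of examples~\cite{nofaq}, and a generalization guarantee requires many examples. The blow-up comes from concatenation itself, because an output does not show where one piece ends and the next begins. We therefore ask two questions.

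\paragraph{RQ1.} Can concatenation programs be synthesized, with guaranteed generalization, in subexponential time?

\paragraph{RQ2.} Can this be done by a synthesizer that, like SynGuar, returns a program of the target language?

\medskip
We answer RQ1 positively under a condition on the \emph{lengths} of the pieces (Theorem~\ref{thm:main}). For instance, if the $k$ pieces are nonempty and of bounded length, the exponent $k$ of enumeration drops to $2^{O(\sqrt{\log k})}=k^{o(1)}$. The contents of the pieces may be periodic, correlated or chosen by an adversary. To our knowledge, no $\exp(n^{o(1)})$-time algorithm was known even for pieces of length one, two or three. On the same targets, the answer to RQ2 is negative under a standard assumption (Theorem~\ref{thm:hard}).

Our synthesizer never looks for the boundaries. It learns to predict numerical statistics of the output, and it reconstructs the output from them. The main work is to find statistics that determine a string and are also low-degree polynomials in the unknown \emph{program}. To do so, we adapt the multiscale method that Burudgunte, Valiant and Wang~\cite{bvw} introduced for trace reconstruction, together with a refinement from~\cite{openai}. Section~\ref{sec:related} describes what we take from these works.

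The result has limits. We do not obtain polynomial time, and with no condition on lengths our exponent is $\sqrt n\,(\log n)^{O(1)}$. Our bound on the number of examples has the same form as the time bound, so it is far above what suffices with unlimited computation~\cite{occam}. The constants are large, and we make no claim of practicality.

\section{Overview}

Consider a table row with cells $A=\texttt{ab}$, $B=\texttt{a}$ and $C=\texttt{ba}$, and the output \texttt{ababa}. The programs $AAB$, $ABC$ and $BCC$ all fit, and each cuts the output differently. A version-space algebra records the possible cuts. After $s$ examples, one of its nodes is a vector of $s$ cut positions, and there can be exponentially many such vectors.

The \emph{length} of the output is much easier to learn. It is a linear function of the indicators ``piece $j$ is cell $A$'', ``piece $j$ is cell $B$'', and so on, with coefficients that can be read from the input. Linear functions can be learned without choosing any cuts. We will extend this observation from the length to the whole output.

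\paragraph{Problem Setup.}
We are given a library of \emph{atoms} $\at_1,\dots,\at_N$, where $N\ge2$. Each atom maps inputs to strings over $\Sigma=\{1,\dots,|\Sigma|\}$, and one atom always returns the empty string. The target is a concatenation
\[
 t(x)=\at_{w_1}(x)\,\at_{w_2}(x)\cdots\at_{w_k}(x),
\]
whose factors we call \emph{pieces}. We know an integer $n\ge4$ that bounds $k$, $|\Sigma|$ and every $|t(x)|$. Atoms can be evaluated in time polynomial in $n$. By adding empty pieces we take $k=n$. We truncate atom values to length $n$, which does not affect the target. We write $\log$ for $\log_2$.

The language StrPROSE of~\cite{synguar} has this form. Its atoms are the one-letter constants and the substring expressions, with or without case conversion. There are polynomially many of them when the set of regular expressions is fixed and the input lengths and offsets are polynomially bounded.

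A synthesizer receives independent examples $(x,t(x))$, with $x$ drawn from an unknown distribution $\mathcal D$. It returns a program or \emph{None}. As in~\cite{synguar}, it is an \emph{$(\epsilon,\delta)$-synthesizer} if it has probability less than $\delta$ of returning a program whose error under $\mathcal D$ exceeds $\epsilon$. We let it return any executable program.

A \emph{block} $I$ is an interval of piece indices. For a nonempty set $X$ of inputs and an integer $L\ge1$, put
\[
 \ell_j(x)=|\at_{w_j}(x)|,\quad
 \ell_I(x)=\sum_{j\in I}\ell_j(x),\quad
 \ell_I^L(x)=\sum_{j\in I}\min\{\ell_j(x),L\},\quad
 m_I=\min_{x\in X}\ell_I(x).
\]

\begin{definition}[Regular target]\label{def:regular}
Let $\Lambda\ge1$ and $0\le\alpha\le1$. The target is \emph{$(\Lambda,\alpha)$-regular on $X$} if
\[
 \ell_I^L(x)\le m_I+\Lambda L^\alpha
\]
for every block $I$, every integer $L>m_I$ and every $x\in X$.
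\end{definition}

The synthesizer is told $\Lambda$ and $\alpha$. It is not told $X$ or the numbers $m_I$. Every target is $(n,\alpha)$-regular, so we may assume $\Lambda\le n$. Three other cases show the scope of the definition.

\begin{itemize}
\item \emph{Stable lengths.} Suppose $\ell_j(x)\le\Lambda\ell_j(x')$ for all $j$ and all $x,x'\in X$. Then $\ell_I(x)\le\Lambda m_I$, so the target is $(\Lambda,1)$-regular. This covers pieces with lengths in $[1,\Lambda]$. It also lets different pieces have very different lengths.
\item \emph{Random-walk fluctuations.} If $\ell_I(x)\le m_I+\Lambda\sqrt{m_I+1}$ always holds, the target is $(\Lambda,\frac12)$-regular.
\item \emph{Transliteration.} Suppose the inputs have a fixed length, and the target replaces each input letter by an unknown string of length in $[1,\Lambda]$. This is a concatenation of atoms ``output $\sigma$ if input letter $j$ is $b$, and nothing otherwise''. A block that covers $s$ whole input positions has length in $[s,(s+2)\Lambda]$. The target is thus $(2\Lambda,1)$-regular, although most of its pieces are empty.
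\end{itemize}

\begin{theorem}[Main theorem]\label{thm:main}
There is an exponent
\[
 d=\begin{cases}
 \sqrt\Lambda\;2^{O(\sqrt{\log n})}&\text{if }\alpha=1,\\[2pt]
 \sqrt\Lambda\;(\log n)^{O(1/(1-\alpha))}&\text{if }\alpha<1,
 \end{cases}
\]
with absolute implied constants, for which the following hold.
\begin{enumerate}
\item[(a)] A deterministic online algorithm predicts $t(x)$ from $x$, and is then shown $t(x)$. It spends time $(Nn)^d$ per example. If $t$ is $(\Lambda,\alpha)$-regular on $X$, it makes at most $(Nn)^d$ mistakes on any sequence of inputs from $X$.
\item[(b)] An $(\epsilon,\delta)$-synthesizer uses at most $(Nn)^d\epsilon^{-1}\ln(2/\delta)$ examples and time. If all its examples come from a set on which $t$ is $(\Lambda,\alpha)$-regular, it does not return None.
\end{enumerate}
\end{theorem}

\section{The \tool{} Framework}

\paragraph{A Starting Point.}
We treat the indices $w_j\in\{1,\dots,N\}$ and the numbers $m_I\in\{0,\dots,n\}$ as unknown variables. There are $O(n^2)$ of them, and $\xi^*$ denotes their true values. A \emph{feature} of degree $r$ is the indicator that $r$ specified variables take specified values. A \emph{polynomial} is a complex linear combination of features.

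Call a polynomial \emph{$D$-simple} if its degree is at most $D$ and the absolute values of its coefficients sum to at most $(Nn)^D$. We will use three immediate facts.
\begin{itemize}
\item A function of one variable that is bounded by $n^{O(1)}$ is $O(1)$-simple.
\item The product of a $D$-simple and a $D'$-simple polynomial is $(D+D')$-simple.
\item A sum of $s$ polynomials, each $D$-simple, is $(D+\log_n s)$-simple.
\end{itemize}
For example, $\Len_x=\sum_j|\at_{w_j}(x)|$ is $O(1)$-simple for every input $x$.

Let $\psi^*$ be the vector of values at $\xi^*$ of all features of degree at most $D$. Its dimension is $(Nn)^{O(D)}$. If $P$ has coefficient vector $\pi$ and $\theta$ is a real vector, we write $P[\theta]=\sum_r\pi_r\theta_r$. Thus $P[\psi^*]=P(\xi^*)$. Every $D$-simple polynomial is a known linear function of the one unknown vector $\psi^*$.

\subsection{Key Observations \& Challenges}

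We need statistics of the output with two competing properties. They must determine every letter, and they must have low degree. A single letter is a poor choice of statistic, because it depends on the exact total length of all earlier pieces. Smooth averages of letters have low degree, but they lose the fine structure of the string.

Products of local Fourier coefficients resolve this conflict. When the frequencies in a product nearly cancel, the product varies slowly with position, yet it retains high-frequency information. We repeat this construction at a small number of growing scales. At each scale, only nearby positions interact. Regularity confines their distance to a short interval, on which a low-degree approximation is available. Section~\ref{sec:inst} carries out this plan and proves the following.

\begin{proposition}\label{prop:interface}
There are an integer $D$ obeying the bound stated for $d$ in Theorem~\ref{thm:main}, a rational $\gamma\in[(Nn)^{-D},1]$, and a family of \emph{statistics} $\varphi$ that map strings of length at most $n$ to the complex unit disc, with these properties.
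\begin{enumerate}
\item[(a)] \emph{Decoding.} A deterministic procedure $\textsc{Decode}(\ell)$ adaptively queries statistics and outputs a string of length $\ell$. If $|y|=\ell$ and each query $\varphi$ is answered to within $\gamma$ of $\varphi(y)$, it outputs $y$.
\item[(b)] \emph{Low degree.} From $x$, $\ell$ and $\varphi$ one can compute a $D$-simple polynomial $P_{x,\ell,\varphi}$ whose coefficients have $O(D\log(Nn))$ binary digits. If $t$ is $(\Lambda,\alpha)$-regular on $X$, $x\in X$ and $\ell=|t(x)|$, then
\[
 |P_{x,\ell,\varphi}(\xi^*)-\varphi(t(x))|\le\gamma/4.
\]
\end{enumerate}
Both procedures take time $(Nn)^{O(D)}$, whether or not the stated conditions hold. So does evaluating a statistic on a known string to within $\gamma/20$.
\end{proposition}

\subsection{\tool{} Algorithm}

We may assume that $\Len_x$ is $D$-simple. Put $\Gamma=(Nn)^D$ and $U=\lceil16\Gamma^2\gamma^{-2}\dim\psi^*\rceil$. The algorithm keeps a real vector $\theta$, initially zero, as its estimate of $\psi^*$.

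\paragraph{Prediction.} On input $x$, let $\ell$ be the integer in $[0,n]$ nearest to $\Len_x[\theta]$. Run $\textsc{Decode}(\ell)$, answering each query $\varphi$ with $P_{x,\ell,\varphi}[\theta]$. Call the result $\textsc{Predict}_\theta(x)$.

\paragraph{Update.} Suppose the prediction differs from the true output $y$. We select a real coefficient vector $\pi$ and a real discrepancy $E$.
\begin{enumerate}
\item If $\ell\ne|y|$, let $\pi$ be the coefficient vector of $\Len_x$, and let $E=\Len_x[\theta]-|y|$.
\item Otherwise, compute $P_{x,\ell,\varphi}[\theta]-\varphi(y)$ to within $\gamma/20$ for every query that was made. Among the real and imaginary parts of these numbers, let $E$ have the largest absolute value. Let $\pi$ be the corresponding part of the corresponding coefficient vector.
\end{enumerate}
Replace $\theta$ by $\theta-\operatorname{sign}(E)\,\frac{\gamma}{4\Gamma^2}\,\pi$.

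\paragraph{Stopping.} In each round, \tool{} tests $\textsc{Predict}_\theta$ on $\lceil\epsilon^{-1}\ln((U+1)/\delta)\rceil$ fresh examples. If all predictions are right, it returns the program $\textsc{Predict}_\theta$. Otherwise it updates $\theta$ on the first mistake and starts a new round. After $U+1$ failed rounds it returns None.

\medskip
The update is the classical relaxation step~\cite{agmon}, and the stopping rule is Angluin's~\cite{angluin}.

\subsection{Analysis of the Algorithm}

We establish termination (P1), the $(\epsilon,\delta)$ guarantee (P2) and a mistake bound (P3). Only P3 uses regularity.

\begin{theorem}[P1]
\tool{} halts within $(Nn)^{O(D)}\epsilon^{-1}\ln(2/\delta)$ examples and steps.
\end{theorem}
\begin{proof}
There are at most $U+1=(Nn)^{O(D)}$ rounds. All updates have a common denominator and bounded entries, so the entries of $\theta$ stay short. Each prediction and update takes time $(Nn)^{O(D)}$ by Proposition~\ref{prop:interface}.
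\end{proof}

\begin{theorem}[P2]
\tool{} is an $(\epsilon,\delta)$-synthesizer.
\end{theorem}
\begin{proof}
A program with error above $\epsilon$ passes a round with probability less than $\delta/(U+1)$. Take a union bound over the rounds.
\end{proof}

\begin{theorem}[P3]
If $t$ is $(\Lambda,\alpha)$-regular on $X$, then at most $U$ updates occur on any sequence of inputs from $X$.
\end{theorem}
\begin{proof}
We claim that every update satisfies
\begin{equation}\label{eq:margin}
 \operatorname{sign}(E)\,\langle\pi,\theta-\psi^*\rangle\ge\gamma/4.
\end{equation}
If $\ell\ne|y|$, the left side is $|E|\ge1/2$. If $\ell=|y|$, then by Proposition~\ref{prop:interface}(a) some answer was wrong by more than $\gamma$. Its real or imaginary part was wrong by more than $\gamma/\sqrt2$. The selected part therefore has a true discrepancy of the same sign as $E$ and of size at least $\gamma/\sqrt2-\gamma/10>\gamma/2$. Proposition~\ref{prop:interface}(b) now gives~\eqref{eq:margin}.

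Since $\|\pi\|_2\le\Gamma$, each update reduces $\|\theta-\psi^*\|_2^2$ by at least
\[
 2\cdot\frac{\gamma}{4\Gamma^2}\cdot\frac\gamma4-\Bigl(\frac{\gamma}{4\Gamma^2}\Bigr)^2\Gamma^2=\frac{\gamma^2}{16\Gamma^2}.
\]
Its initial value is at most $\dim\psi^*$.
\end{proof}

P1--P3 give Theorem~\ref{thm:main} with $d=O(D)$. It remains to prove Proposition~\ref{prop:interface}.

\section{Instantiating \tool{} for Concatenation Programs}\label{sec:inst}

\subsection{Scales and Signals}

\paragraph{Scales.}
Fix integers $1=R_0<R_1<\dots<R_H$ with $R_{h+1}\ge2R_h$ and $n\le R_H\le4n^2$. We choose them in Section~\ref{sec:choose}. Put
\[
 B=\max_{1\le h\le H}R_h^{(1+\alpha)/2}/R_{h-1},
\]
so that $1\le B\le4n^2$. Let $C_1$ be the absolute constant of Lemma~\ref{lem:extra} below, and set
\[
 K_h=(8C_1+2)^hK_0,\qquad \tau_h=e^{-C_1K_h},\qquad M_h=8\bigl\lceil e^{(C_1+1)K_h}\bigr\rceil.
\]
Take $K_0=\lceil C_2\ln n\rceil$, with the absolute constant $C_2$ so large that $K_0\ge9$, $e^{K_0}>2n$, and
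\begin{equation}\label{eq:large}
 e^{K_h}\ge100K_{h+1}R_{h+1}\qquad(0\le h<H).
\end{equation}
Since $M_h\le16e^{(C_1+1)K_h}$ and $e^{K_h}\ge4096$, we also have
\begin{equation}\label{eq:precision}
 e^{-K_{h+1}}\le\tau_h^7/(256M_h).
\end{equation}

\paragraph{Windows.}
All sequences are indexed by $\mathbb Z$, and $\Delta f(c)=f(c)-f(c-1)$. We use the Leibniz rule
\begin{equation}\label{eq:leibniz}
 \Delta^r(fg)(c)=\sum_{j=0}^r\binom rj\,\Delta^jf(c)\,\Delta^{r-j}g(c-j).
\end{equation}
For $h\ge1$, let $G_h$ be the $K_h$-fold convolution of the geometric distribution $R_h^{-1}(1-1/R_h)^a$ on $a\ge0$. Thus $G_h(a)=0$ for $a<0$, and
\[
 G_h(a)=\binom{a+K_h-1}{K_h-1}R_h^{-K_h}(1-1/R_h)^a\qquad(a\ge0).
\]
Put $\mu_h=(K_h-1)(R_h-1)$. Then
\begin{equation}\label{eq:window}
 \|\Delta^rG_h\|_1\le(2/R_h)^r\quad(0\le r\le K_h),\qquad G_h(\mu_h)\ge\frac1{4K_hR_h}.
\end{equation}
For the first bound, apply $\Delta$ to $r$ of the geometric factors, each of which then has $\ell_1$ norm $2/R_h$. For the second, the ratios $G_h(a+1)/G_h(a)$ show that $\mu_h$ is a mode. The mean is below $K_hR_h$, so at least half the mass lies on $[0,2K_hR_h)$.

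Finally, put $W_0=0$ and $W_h=\mu_1+\dots+\mu_h$. Then $W_h\le2K_hR_h$ and $W_H\ge n$. Since $H=O(\log n)$, both $K_H$ and $W_H$ are $n^{O(1)}$.

\paragraph{Signals.}
Consider a monomial in complex variables $z_0,z_1,\dots$ and their conjugates. Its \emph{charge} is the sum of the indices of its unconjugated factors, minus the sum of the indices of its conjugated factors. It is \emph{balanced} if it has between one and six factors and its charge is $0$ or $1$.

A \emph{signal} $f$ assigns a sequence $f^y$ to every string $y=y_0\cdots y_{|y|-1}$. The only signal of level $0$ is
\[
 f_0^y(c)=y_c/|\Sigma|\quad(0\le c<|y|),\qquad f_0^y(c)=0\quad\text{otherwise}.
\]
Given a signal $f$ of level $h<H$, define
\begin{equation}\label{eq:stft}
 F_q^y(c)=\sum_{a\ge0}G_{h+1}(a)\,e^{\ii\omega_qa}f^y(c-a),\qquad
 \omega_q=\frac q{M_hR_h},\quad 0\le q<M_h.
\end{equation}
Each balanced monomial $Q$ defines a signal $g^y(c)=Q\bigl(F_0^y(c),\dots,F_{M_h-1}^y(c)\bigr)$ of level $h+1$, which we call a \emph{child} of $f$.

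The statistics of Proposition~\ref{prop:interface} are the maps
\[
 \varphi(y)=f^y(p+W_H),\qquad f\text{ of level }H,\quad 0\le p<n,
\]
and the tolerance is $\gamma=4^{-K_H}$. On a known string, a statistic can be evaluated level by level in polynomial time.

\begin{lemma}\label{lem:smooth}
Let $f$ have level $h$. Then $f^y(c)=0$ for $c<0$, and $f^y(c)$ depends only on the values of $f_0^y$ at positions up to $c$. Moreover,
\[
 \|\Delta^rf^y\|_\infty\le(13/R_h)^r\qquad(0\le r\le K_h).
\]
\end{lemma}
\begin{proof}
The first two claims and the case $r=0$ follow by induction, because each $G_h$ is a probability distribution on $a\ge0$. At level $0$ we have $\|\Delta^rf_0^y\|_\infty\le2^r$.

Now let $g$ be a child of a signal $f$ of level $h$. Write $F_q^y(c)=e^{\ii\omega_qc}(G_{h+1}*\phi_q)(c)$, where $\phi_q(c)=e^{-\ii\omega_qc}f^y(c)$ is bounded by $1$. By~\eqref{eq:window}, the $r$th differences of $G_{h+1}*\phi_q$ are at most $(2/R_{h+1})^r$ for $r\le K_{h+1}$. Since the monomial is balanced, $g^y$ is a product of at most six such convolutions or their conjugates, times $e^{\ii\omega c}$ with $\omega\in\{0,\omega_1\}$. The $r$th differences of $e^{\ii\omega c}$ are at most $\omega_1^r\le R_{h+1}^{-r}$, by~\eqref{eq:large}. Now apply~\eqref{eq:leibniz}, noting that $6\cdot2+1=13$.
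\end{proof}

\subsection{Recovering the Output from Its Signals}

We decode one letter at a time, descending from level $H$ to level $0$. Two lemmas make one step of the descent possible. The first recovers a constant fraction of the Fourier coefficients~\eqref{eq:stft} from balanced monomials.

\begin{lemma}[Phase recovery]\label{lem:phase}
Let $M$ be a multiple of $8$, let $0<\tau\le1$, and let $z_0,\dots,z_{M-1}$ be unknown numbers in the unit disc. Suppose balanced monomials in them can be queried with error at most $\eta=\tau^7/(256M)$. With $O(M)$ queries, one can find a set $J$ of at least $M/8$ indices and estimate $z_q$ to within $\tau$ for every $q\in J$.
\end{lemma}
\begin{proof}
Query each $z_q\bar z_q$, and let $r_q$ be the real part of the answer. Call $q$ \emph{small} if $r_q\le\tau^2/2$, and \emph{large} otherwise. Small indices have $|z_q|\le\tau$, and large ones have $|z_q|\ge\tau/2$. If at least $M/8$ indices are small, return them with the estimate $0$.

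Otherwise, fix $1\le\nu<M/2$. For fewer than $M/4$ of the indices $q\in[0,M/2)$, one of $q$ and $q+\nu$ is small. Choose $q$ with both large and put $Q_\nu=z_{q+\nu}\bar z_q$, which has charge $\nu$. Put $Q_0=1$. Query the balanced monomials
\[
 Q_1,\qquad Q_\nu\overline{Q_{\nu-1}}\,\overline{Q_1}\quad(2\le\nu<M/2),\qquad
 z_q\overline{Q_q}\quad(q<M/2\text{ large}).
\]
Each has modulus at least $(\tau/2)^6$, so its answer gives its argument to within $2\eta(2/\tau)^6=\tau/(2M)$. By induction, we obtain $\arg Q_\nu$ modulo $2\pi$ to within $(2\nu-1)\tau/(2M)$. We then obtain $\arg z_q$ to within $\tau/2$ for every large $q<M/2$. For these indices, $|\sqrt{r_q}-|z_q||\le2\eta/\tau\le\tau/4$. This determines $z_q$ to within $3\tau/4$ for at least $3M/8$ indices.
\end{proof}

The second lemma shows that a constant fraction of the frequencies is enough. It applies to smooth sequences that vanish on the negative integers.

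\begin{lemma}[Extrapolation]\label{lem:extra}
There is an absolute integer $C_1\ge1$ with the following property. Let $R,K\ge1$ be integers. Let $v$ be finitely supported on $j\ge0$, and put $V(z)=\sum_jv(j)z^j$. Suppose that
\[
 \|v\|_1\le1,\qquad\|\Delta^Kv\|_1\le(14/R)^K,
\]
and that $|V(e^{-\ii\omega})|\le e^{-C_1K}$ on a set $\Omega\subseteq[0,1/R]$ of measure at least $1/(8R)$. Then $|v(j)|\le e^{-2K}$ for $0\le j\le2KR$.
\end{lemma}
\begin{proof}
Put $A=14e^4$ and $\rho=e^{-1/R}$. We show that $|V(z)|\le e^{-4K}$ on the circle $|z|=\rho$. If $|1-z|\ge A/R$, this follows from
\[
 |1-z|^K|V(z)|=\Bigl|\sum_j\Delta^Kv(j)z^j\Bigr|\le(14/R)^K.
\]
Otherwise, $|z-e^{-\ii\omega}|\le(A+1)/R$ for all $\omega\in\Omega$. Since $1-\rho^2\ge1/(2R)$, the Poisson measure of $\Omega$ seen from $z$ is
\[
 \frac1{2\pi}\int_\Omega\frac{1-\rho^2}{|z-e^{-\ii\omega}|^2}\,d\omega\ \ge\ \beta:=\frac1{32\pi(A+1)^2}.
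\]
The function $\ln|V|$ is subharmonic, and it is at most $0$ on the unit circle. Hence $\ln|V(z)|\le-\beta C_1K\le-4K$ for $C_1=\lceil4/\beta\rceil$. Cauchy's estimate now gives $|v(j)|\le\rho^{-j}e^{-4K}\le e^{-2K}$.
\end{proof}

\begin{lemma}[Descent]\label{lem:descent}
Let $u$ be a known prefix, of length $p<n$, of an unknown string $y$. Let $f$ be a signal of level $h<H$. Suppose that $g^y(p+W_{h+1})$ can be queried to within $e^{-K_{h+1}}$ for every child $g$ of $f$. Then $f^y(p+W_h)$ can be computed to within $e^{-K_h}$, using $O(M_h)$ queries and time $e^{O(K_H)}$.
\end{lemma}
\begin{proof}
Write $K,R,M,\tau$ for $K_h,R_h,M_h,\tau_h$, and write $G,W$ for $G_{h+1},W_{h+1}$. Define
\[
 v(j)=G(W-j)\,\bigl(f^y(p+j)-f^u(p+j)\bigr).
\]
By Lemma~\ref{lem:smooth}, the sequences $f^y$ and $f^u$ agree before position $p$, so $v$ is supported on $[0,W]$. The same lemma, with \eqref{eq:leibniz} and~\eqref{eq:window}, gives
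\[
 \|v\|_1\le2,\qquad\|\Delta^Kv\|_1\le2(13/R+2/R_{h+1})^K\le2(14/R)^K.
\]
The generating polynomial $V$ of $v$ satisfies
\[
 V(e^{-\ii\omega_q})=e^{-\ii\omega_qW}\bigl(F_q^y(p+W)-F_q^u(p+W)\bigr).
\]
By~\eqref{eq:precision}, Lemma~\ref{lem:phase} applies to $z_q=F_q^y(p+W)$. We can compute $F_q^u$ ourselves. We thus obtain a set $J$ with $|J|\ge M/8$, and numbers $b_q$ with $|V(e^{-\ii\omega_q})-b_q|\le\tau$ for $q\in J$.

Next we find a sequence $v'$ supported on $[0,W]$, with generating polynomial $V'$, such that
\begin{equation}\label{eq:lp}
 \|v'\|_1\le4,\qquad\|\Delta^Kv'\|_1\le4(14/R)^K,\qquad|V'(e^{-\ii\omega_q})-b_q|\le4\tau\quad(q\in J).
\end{equation}
To do so, replace every modulus $|z|$ by $|\re z|+|\im z|$, and replace $4\tau$ by $3\tau$. Round the data in the last group of constraints so that each changes by at most $\tau$ when $\|v'\|_1\le4$. The result is a rational linear program of size $e^{O(K_H)}$. The sequence $v$ is feasible for it, and each of its solutions satisfies~\eqref{eq:lp}.

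We apply Lemma~\ref{lem:extra} to $(v-v')/6$, which meets both norm bounds. Its transform has modulus at most $5\tau/6$ at each $\omega_q$ with $q\in J$, and its derivative in $\omega$ is at most $W$. By~\eqref{eq:large}, $W/M\le\tau/6$. So the transform has modulus at most $\tau$ on the intervals $[\omega_q,\omega_q+1/(MR)]$, $q\in J$. These lie in $[0,1/R]$ and have total length at least $1/(8R)$. Since $W_h\le2KR$, we conclude that
\[
 |v(W_h)-v'(W_h)|\le6e^{-2K}.
\]
Finally, $W-W_h=\mu_{h+1}$. Return $f^u(p+W_h)+v'(W_h)/G(\mu_{h+1})$. By \eqref{eq:window} and~\eqref{eq:large}, its error is at most $24K_{h+1}R_{h+1}e^{-2K}\le e^{-K}/4$, which leaves room for rounding.
\end{proof}

\paragraph{The Decoder.}
For $p=0,\dots,\ell-1$, the procedure $\textsc{Decode}(\ell)$ applies Lemma~\ref{lem:descent} recursively, starting from $f_0$, with $u$ equal to the letters found so far. The recursion ends in queries to statistics, and $\gamma\le e^{-K_H}$. If these are answered accurately and $u$ is correct, the result is within $e^{-K_0}<1/(2|\Sigma|)$ of $y_p/|\Sigma|$. Rounding gives $y_p$, and induction on $p$ gives $y$.

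The number of recursive calls is $n\prod_{h<H}O(M_h)=e^{O(K_H)}$, because the $K_h$ grow geometrically. The time is therefore $e^{O(K_H)}$. To keep this bound when answers are inaccurate, we stop the procedure after that many steps, or when a step fails, and output an arbitrary string of length $\ell$. This proves Proposition~\ref{prop:interface}(a) for any $D\ge K_H$.

\subsection{Signals Have Low Degree in the Program}

In this subsection $x$ is fixed, and we regard $\ell_j$, $\ell_I$ and $\ell_I^L$ as $O(1)$-simple polynomials in the unknown indices. The accuracy claims assume that $t$ is $(\Lambda,\alpha)$-regular on $X$ and that $x\in X$. The constructions themselves use neither $t$ nor $X$. Regularity enters only through the next lemma.

\begin{lemma}\label{lem:exp}
Let $1\le h\le H$, and let $s\in\mathbb C$ satisfy $\re s\ge1/R_h$ and $|s|\le2/R_{h-1}$. Let $T\ge\log n$ be an integer. For every block $I$ there is an $O(B\sqrt\Lambda\,T^{3/2})$-simple polynomial whose value at $\xi^*$ is within $3e^{-T}$ of $e^{-s\ell_I(x)}$.
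\end{lemma}
\begin{proof}
Put $L=TR_h$ and $A=\Lambda L^\alpha$. We first approximate $e^{-sa}$ on $0\le a\le A$. Substitute $a=A\sin^2(\vartheta/2)$. The function
\[
 \phi(\vartheta)=\exp\bigl(-sA\sin^2(\vartheta/2)\bigr)
\]
is entire, even and $2\pi$-periodic. Put $\beta=1/(2B\sqrt{\Lambda T})$. On the strip $|\im\vartheta|\le\beta$ we have $\sin(\vartheta/2)=a_1+\ii a_2$ with $a_1,a_2$ real and $|a_2|\le\beta$. Writing $s=\sigma+\ii\omega$ and completing the square in $a_1$ gives
\[
 \re\bigl(s(a_1+\ii a_2)^2\bigr)=\sigma(a_1^2-a_2^2)-2\omega a_1a_2\ge-a_2^2|s|^2/\sigma.
\]
Also,
\[
 A|s|^2/\sigma\le4\Lambda T R_h^{1+\alpha}/R_{h-1}^2\le4\Lambda TB^2=\beta^{-2}.
\]
Thus $|\phi|\le e$ on the strip. Shifting the contour shows that the coefficients in $\phi(\vartheta)=\sum_{j\ge0}c_j\cos j\vartheta$ satisfy $|c_j|\le2e^{1-\beta j}$. Truncating the series at
\[
 D_0=\lceil\beta^{-1}(T+\ln(2e/\beta))\rceil=O(B\sqrt\Lambda\,T^{3/2})
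\]
causes an error of at most $e^{-T}$. Since $\cos\vartheta=1-2a/A$, the truncated series is the polynomial
\[
 P_0(a)=\sum_{j\le D_0}c_j\,\mathrm{Cheb}_j(1-2a/A),
\]
where $\mathrm{Cheb}_j$ is the $j$th Chebyshev polynomial. The absolute values of the coefficients of $\mathrm{Cheb}_j$ sum to at most $3^j$. Hence
\[
 P=\sum_{0\le m\le\min\{n,L-1\}}\mathbf 1[m_I=m]\;e^{-sm}\,P_0(\ell_I^L-m)
\]
is $O(D_0)$-simple.

We evaluate $P$ at $\xi^*$. If $m_I\ge L$, then $P(\xi^*)=0$ and $|e^{-s\ell_I}|\le e^{-T}$. If $m_I<L$, then $\ell_I^L\ge\min\{\ell_I,L\}\ge m_I$, and regularity gives $\ell_I^L-m_I\le A$. So $P(\xi^*)$ is within $e^{-T}$ of $e^{-s\ell_I^L}$. Either $\ell_I^L=\ell_I$, or both are at least $L$. In the latter case both exponentials have modulus at most $e^{-T}$.
\end{proof}

\begin{lemma}\label{lem:degree}
Proposition~\ref{prop:interface}(b) holds for some $D\ge K_H$ with
\[
 D=\sqrt\Lambda\;B\;2^{O(H)}(\log n)^{O(1)}.
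\]
\end{lemma}
\begin{proof}
Let $y=t(x)$ and $\varphi(y)=f^y(c)$. Put $Z=2W_H$, so that $n\le c<Z$ and $K_H\le Z=n^{O(1)}$.

\emph{Expanding the signal.} Unfolding the definition of $f$ gives a tree of depth $H$ with at most $S=2\cdot6^H$ nodes. Push all conjugations down to the leaves, where they have no effect. Each edge then carries a kernel $\kappa(a)=G_h(a)e^{\pm\ii\omega a}$ with $0\le\omega\le1/R_{h-1}$, and
\begin{equation}\label{eq:tree}
 f^y(c)=\sum\ \prod_{\text{edges}}\kappa(\text{upper position}-\text{lower position})\prod_{\text{leaves}}f_0^y(\text{position}).
\end{equation}
The sum runs over assignments of positions in $[0,c]$ to the nodes. The root is at $c$, and positions do not increase down the tree.

\emph{Passing from positions to pieces.} Append a piece $n+1$ consisting of $\ell_{n+1}=Z$ blanks, on which $f_0^y$ is zero. Each position in $[0,c]$ has a unique \emph{address} $(j,b)$, meaning offset $b$ in piece $j$, where $0\le b<\ell_j$. Addresses are ordered lexicographically in the same way as positions. The root has the known address $(n+1,c-\ell)$.

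In~\eqref{eq:tree} we may therefore sum over assignments of pairs $(j,b)\in[1,n+1]\times[0,Z)$ to the non-root nodes that do not increase down the tree. For each node we insert the factor $\mathbf 1[b<\ell_j]$. There are at most $((n+1)Z)^S$ terms, and their index set does not depend on the program. Each inserted factor and each leaf value is a function of at most one variable $w_j$, bounded by $1$. (A leaf value is taken to be $0$ at an invalid address.)

\emph{The kernels.} Consider an edge with upper address $(j,b)$ and lower address $(j',b')$. If $j=j'$, its factor is the constant $\kappa(b-b')$. Otherwise, let $I$ be the block strictly between $j'$ and $j$. For valid addresses the distance is $a=(\ell_{j'}-b'+b)+\ell_I$, and
\begin{equation}\label{eq:kernel}
 \kappa(a)=R_h^{-K_h}\binom{a+K_h-1}{K_h-1}\cdot e^{-s\max\{0,\ \ell_{j'}-b'+b\}}\cdot e^{-s\ell_I},
\end{equation}
where $s=-\ln(1-1/R_h)\mp\ii\omega$. Since $R_h\ge2R_{h-1}$, we have $\re s\ge1/R_h$ and $|s|\le2/R_h+1/R_{h-1}\le2/R_{h-1}$.

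The first factor in~\eqref{eq:kernel} is a product of $K_h-1$ affine functions of the lengths, so it is $O(K_H)$-simple. When all addresses are valid, $0\le a<Z$, and its value is at most $(2Z)^{K_H}$. The second factor is a function of $w_{j'}$ bounded by $1$. We replace the third by the polynomial of Lemma~\ref{lem:exp}. Call the resulting sum $P$.

\emph{Error and degree.} At $\xi^*$, a term with an invalid address is zero both before and after the replacement. In any other term, each kernel value has modulus at most $1$ and changes by at most $\zeta=3(2Z)^{K_H}e^{-T}$. Take $T=\lceil C(S+K_H)\log n\rceil$ for a large absolute constant $C$. Then $S\zeta\le1$, and
\[
 |P(\xi^*)-f^y(c)|\le((n+1)Z)^S\bigl((1+\zeta)^S-1\bigr)\le((n+1)Z)^S\cdot2S\zeta\le\gamma/8.
\]
By the rules for sums and products, $P$ is $D$-simple with
\[
 D=O\bigl(S(K_H+B\sqrt\Lambda\,T^{3/2})\bigr).
\]
Since $S=2^{O(H)}$ and $K_H=2^{O(H)}\log n$, this is the stated bound.

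There are $(Nn)^{O(D)}$ features, so computing every coefficient to within $(Nn)^{-O(D)}$ adds an error of at most $\gamma/8$. The expansion takes time $(Nn)^{O(D)}$. The numbers $c_j$ of Lemma~\ref{lem:exp} can be found to the needed accuracy by Riemann sums within the same time.
\end{proof}

\subsection{Choosing the Scales}\label{sec:choose}

By Lemma~\ref{lem:degree}, each additional scale multiplies the degree by a constant, while the jump $B$ between scales is paid for only once. In both cases below, $H$ is the first index with $R_H\ge n$, and $R_H\le4n^2$.

If $\alpha=1$, take $R_h=2^{h\lceil\sqrt{\log n}\rceil}$. Then $B=2^{\lceil\sqrt{\log n}\rceil}$ and $H\le\lceil\sqrt{\log n}\rceil$. Hence $D=\sqrt\Lambda\,2^{O(\sqrt{\log n})}$.

If $\alpha<1$, take $R_{h+1}=\lfloor(2R_h)^{2/(1+\alpha)}\rfloor$. Then $R_{h+1}\ge2R_h$ and $B\le2$. Also $R_{h+1}\ge R_h^{2/(1+\alpha)}$, so $H=O(\log\log n/(1-\alpha))$. Hence $D=\sqrt\Lambda\,(\log n)^{O(1/(1-\alpha))}$.

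In both cases $\gamma=4^{-K_H}\ge(Nn)^{-D}$. This completes the proofs of Proposition~\ref{prop:interface} and Theorem~\ref{thm:main}.\qed

\section{Evaluation}

Our evaluation is analytical, and it addresses two points.
\begin{enumerate}
\item \textbf{Coverage:} Does regularity hold on random data whose pieces can be empty or very long?
\item \textbf{Necessity:} Could a synthesizer that stays in the target language be as fast?
\end{enumerate}

\subsection{Running Time on Independent Lengths}

Say that the lengths are \emph{$r$-independent} under $\mathcal D$ if the pieces fall into groups of size at most $r$ whose length vectors are mutually independent. This holds, for example, when the input consists of independent cells, each piece reads at most one cell, and each cell is read at most $r$ times. The definition still allows any dependence between the contents of the pieces.

\begin{corollary}
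Suppose the lengths are $r$-independent and $\epsilon,\delta\ge(Nn)^{-O(1)}$. With probability at least $1-2\delta$, \tool{} returns a program with error at most $\epsilon$, in time
\begin{enumerate}
\item[(a)] $\exp\bigl(r\,2^{O(\sqrt{\log n})}\log^2N\bigr)$, whatever the distributions of the lengths;
\item[(b)] $\exp\bigl((rb\log(Nn))^{O(1)}\bigr)$, if every piece other than the padding has length in $[1,b]$.
\end{enumerate}
\end{corollary}
\begin{proof}
Fix $0<\eta\le1/2$. We first find a set $X$ of probability at least $1-\eta$ on which $t$ is regular.

For (a), put $\lambda=8\ln(n^3/\eta)$. For a block $I$ and $1\le L\le n$, the variable $Y=\ell_I^L/(rL)$ is a sum of independent variables in $[0,1]$. If $\mathbb EY\ge\lambda$, call the event $Y<1$ bad. If $\mathbb EY<\lambda$, call the event $Y\ge6\lambda$ bad. By Chernoff's bounds, each bad event has probability at most $\eta/n^3$. Let $X$ avoid all of them. If $m_I<L\le n$, then some $x\in X$ has $Y<1$. So $\mathbb EY<\lambda$, and $\ell_I^L\le6\lambda rL$ throughout $X$. For $L>n$ the same bound is trivial. Thus $t$ is $(48r\ln(n^3/\eta),1)$-regular on $X$.

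For (b), ignore the padding. By Hoeffding's inequality, with probability at least $1-\eta$ every $\ell_I$ is within $b\sqrt{r|I|\ln(2n^2/\eta)/2}$ of its mean. Since $|I|\le m_I$, the target is $(b\sqrt{2r\ln(2n^2/\eta)},\frac12)$-regular on this set.

Write the exponent of Theorem~\ref{thm:main} as $\sqrt\Lambda\,F$. Take $\eta$ to be $\delta/2$ divided by the bound on the number of examples, so that $\ln(n/\eta)=O(\sqrt\Lambda\,F\log(Nn))$. For (a) we need $\Lambda\ge Cr\sqrt\Lambda\,F\log(Nn)$ for a constant $C$. This holds with $\sqrt\Lambda=CrF\log(Nn)$, where $F=2^{O(\sqrt{\log n})}$. For (b) we need $\Lambda^2\ge Cb^2r\sqrt\Lambda\,F\log(Nn)$, where $F=(\log n)^{O(1)}$. This holds for some $\Lambda=(rb\log(Nn))^{O(1)}$. In either case, a value of $\Lambda$ above $n$ may be replaced by $n$.

With probability at least $1-\delta$, all examples lie in $X$. Theorem~\ref{thm:main}(b) gives the claim.
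\end{proof}

\subsection{The Cost of Staying in the Target Language}

We use the randomized Exponential Time Hypothesis in the form given by the sparsification lemma~\cite{ipz}: no bounded-error randomized algorithm decides 3-SAT with $\nu$ variables and $m$ clauses in time $2^{o(\nu+m)}$. The proof below follows the standard pattern of Pitt and Valiant~\cite{pitt}.

\begin{theorem}\label{thm:hard}
Assume this hypothesis. No synthesizer for general libraries runs in time $2^{o(n+N)}\epsilon^{-O(1)}$ and, with probability $2/3$, returns a concatenation of atoms with error at most $\epsilon$. This holds even for $(3,0)$-regular targets with $N=O(n)$ whose pieces have lengths in $\{1,2,3\}$.
\end{theorem}
\begin{proof}
Given a formula, form $k=\nu+m$ groups of atoms. The group of a variable consists of its two literals. The group of a clause $C$ consists of three atoms $(C,0)$, $(C,1)$ and $(C,2)$. All strings are unary, and these atoms have length $1$ unless stated otherwise. There are $k+m+1$ examples.
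\begin{itemize}
\item In the first example, the output has length $k$.
\item In the example for a group, the atoms of that group have length $2$. The output has length $k+1$.
\item In the example for a clause $C$, the literals of $C$ have length $2$, and $(C,j)$ has length $1+j$. The output has length $k+3$.
\end{itemize}
Ignore uses of the empty atom. The first example forces $k$ pieces, and the group examples force one piece from each group. The chosen literals form a truth assignment. The example for $C$ requires the number of its true literals, plus the chosen $j$, to equal $3$. So a consistent concatenation exists exactly when the formula is satisfiable.

In a consistent concatenation, a block of $s$ pieces has length in $[s,s+3]$ on every example. It is therefore $(3,0)$-regular, with $n=k+3$ and $N=O(k)$. Run the synthesizer for its allotted time on the uniform distribution over the examples, with $\epsilon=1/(k+m+2)$. Accept if it returns a consistent concatenation. This decides the formula in time $2^{o(\nu+m)}$.
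\end{proof}

By Theorem~\ref{thm:main}, \tool{} learns these same targets in quasipolynomial time.

\section{Related Work}\label{sec:related}

SynGuar~\cite{synguar} bounds the number of examples and leaves the search to an existing synthesizer. D'Antoni, Singh and Vaughn~\cite{nofaq} identify recursive concatenation as the source of the exponential cost in FlashFill~\cite{flashfill}, and they reach polynomial time by removing it from their language. Hamza and Kun\v cak~\cite{hamza} prove that synthesizing minimal Mealy-style transducers is NP-complete. Mayer, Hamza and Kun\v cak~\cite{mayer} give efficient synthesizers for string-valued functions that choose their own questions. Kearns and Pitt~\cite{kearns} learn pattern languages with a constant number of variables, under assumptions on the distribution of substitutions. Our setting has unrestricted concatenation, passive examples and a growing library.

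Learning through low-degree representations is a standard method; the algorithm of Klivans and Servedio for DNF~\cite{klivans} is a well-known instance. For concatenations, the number of occurrences of a length-$r$ subsequence in the output is a polynomial of degree $r$ in the program. These counts determine a string of length $n$ for some $r=O(\sqrt n)$~\cite{kr}. An exponent of about $\sqrt n$ is therefore within reach of classical tools, and we claim no novelty for that case of Theorem~\ref{thm:main}. Our contribution is the subpolynomial and polylogarithmic exponents.

The closest techniques come from trace reconstruction. Burudgunte, Valiant and Wang~\cite{bvw} introduced the strategy of moving through growing scales by multiplying a constant number of local statistics, losing a constant power of precision at each step. They also used the fact that a difference which starts abruptly cannot be small at most frequencies. The preprint~\cite{openai} gave a letter-by-letter decoder by a semidefinite relaxation. It uses balanced products of small total frequency, chains of frequency pairs with prescribed differences, and a Poisson estimate. Lemmas~\ref{lem:phase} and~\ref{lem:extra} are versions of these ideas.

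In those works, statistics are estimated from many random traces of one string, and the analysis uses the known law of the deletions. In PBE each input has a different output, no part of which is available at prediction time, and the offsets of the pieces obey no known law. The new steps here are the representation of multiscale statistics as low-degree polynomials in the unknown program (Lemmas~\ref{lem:exp} and~\ref{lem:degree}), the explicit descent with one-sided windows that fits this representation (Lemma~\ref{lem:descent}), and the resulting mistake bound.

\section{Conclusion}

For concatenation programs with regular lengths, generalization can be guaranteed without exponential search and without locating a single boundary between pieces. The synthesizer must be allowed to leave the target language. It then runs in time $\exp(n^{o(1)})$ when piece lengths are stable or independent, and in quasipolynomial time when they fluctuate like a random walk. We have not determined whether time $\exp(n^{o(1)})$ is possible with no condition on lengths.

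\begin{thebibliography}{99}
\bibitem{agmon} S. Agmon. The relaxation method for linear inequalities. \emph{Canadian Journal of Mathematics} 6, 1954.
\bibitem{angluin} D. Angluin. Queries and concept learning. \emph{Machine Learning} 2, 1988.
\bibitem{occam} A. Blumer, A. Ehrenfeucht, D. Haussler and M. Warmuth. Occam's razor. \emph{Information Processing Letters} 24, 1987.
\bibitem{bvw} A. Burudgunte, P. Valiant and H. Wang. Quasipolynomial trace reconstruction. arXiv:2607.04073, 2026.
\bibitem{nofaq} L. D'Antoni, R. Singh and M. Vaughn. NoFAQ: Synthesizing command repairs from examples. arXiv:1608.08219, 2016.
\bibitem{flashfill} S. Gulwani. Automating string processing in spreadsheets using input-output examples. In \emph{POPL}, 2011.
\bibitem{hamza} J. Hamza and V. Kun\v cak. Minimal synthesis of string to string functions from examples. arXiv:1710.09208, 2017.
\bibitem{ipz} R. Impagliazzo, R. Paturi and F. Zane. Which problems have strongly exponential complexity? \emph{Journal of Computer and System Sciences} 63, 2001.
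\bibitem{kearns} M. Kearns and L. Pitt. A polynomial-time algorithm for learning $k$-variable pattern languages from examples. In \emph{COLT}, 1989.
\bibitem{klivans} A. Klivans and R. Servedio. Learning DNF in time $2^{\tilde O(n^{1/3})}$. \emph{Journal of Computer and System Sciences} 68, 2004.
\bibitem{kr} I. Krasikov and Y. Roditty. On a reconstruction problem for sequences. \emph{Journal of Combinatorial Theory, Series A} 77, 1997.
\bibitem{mayer} M. Mayer, J. Hamza and V. Kun\v cak. Proactive synthesis of recursive tree-to-string functions from examples. In \emph{ECOOP}, 2017.
\bibitem{openai} OpenAI. Uniform quasipolynomial-time trace reconstruction. Preprint, \texttt{github.com/openai/math}, October 2026.
\bibitem{pitt} L. Pitt and L. Valiant. Computational limitations on learning from examples. \emph{Journal of the ACM} 35, 1988.
\bibitem{flashmeta} O. Polozov and S. Gulwani. FlashMeta: A framework for inductive program synthesis. In \emph{OOPSLA}, 2015.
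\bibitem{valiant} L. Valiant. A theory of the learnable. \emph{Communications of the ACM} 27, 1984.
\bibitem{synguar} B. Wang, T. Baluta, A. Kolluri and P. Saxena. SynGuar: Guaranteeing generalization in programming by example. In \emph{ESEC/FSE}, 2021.
\end{thebibliography}

\end{document}
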